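\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}
\title{Duplicated Columns Give Causal Forests Independent Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Two causal forests fitted to the same observations can behave as if they came from independent samples when one is given extra copies of a covariate. This paper proves that a fixed number of copies makes their estimation errors asymptotically uncorrelated under every honest balanced splitting rule, including sample-grown CART with half-sampling. One copy can be enough. At the subsampling rates used for inference, the errors are asymptotically normal and independent, so trying \(m\) equivalent representations can raise a test's size from \(\alpha\) to \(1-(1-\alpha)^m\). The largest \(t\)-statistic over all representations diverges, at rate at most \(\sqrt{\log\log n}\). With \(d\) covariates and one candidate per node, the bound is \(\sqrt{(d-1)\log\log n}\) and median forests attain it. CART forests can attain its order. A multiplier critical value gives intervals that remain valid after any search over multiplicities.
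\end{abstract}

\newpage

\section{Introduction}\label{sec:intro}

An analyst uses a causal forest to estimate the effect of a training program for a worker of given income and age. A colleague adds log income to the inputs and refits the forest to the same observations with the same settings. Both estimates are consistent, and both come with valid confidence intervals. The second fit looks like a robustness check, and one would expect it to differ from the first by a small fraction of a standard error.

That expectation is right for regular efficient estimators of a finite-dimensional parameter. It fails for forests. The extra column raises the share of income splits at every level of every tree. The two forests end up with leaves of very different proportions, and they average almost disjoint sets of workers.

\citet{niu2026} identified this dependence on representation multiplicity and showed that it can change a forest's probability limit. His theorem concerns a two-covariate step model, and the limit changes only when the number of copies grows with tree depth. Every fixed representation recovers the conditional average treatment effect (CATE). His job-training replication nevertheless finds sign changes in individual contrasts when single redundant squares are removed. This leaves open how much a fixed representation matters on the scale used for inference.

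The main result is that it can matter as much as the sample itself. Theorem~\ref{thm:corr} gives a condition on two fixed representations under which their errors are asymptotically uncorrelated. It covers any bounded CATE, dependent covariates, and every balanced splitting rule. Enough copies of any one covariate always meet the condition. With one candidate per node and balance parameter \(0.2\), a single copy does.

Theorem~\ref{thm:search} turns zero correlation into independence and measures what a search over multiplicities can achieve. Even when the treatment has no effect, some representation reports a significant benefit for a randomly chosen worker and another reports significant harm, with probability tending to one. With one candidate per node, the largest \(t\)-statistic is at most about \(\sqrt{(d-1)\log\log n}\), and this constant cannot be improved. Theorem~\ref{thm:cart} shows that classification and regression trees (CART) reach the same order. Proposition~\ref{prop:band} supplies critical values that account for the search.

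The paper uses the honest forests of \citet{wager2018} and \citet{athey2019}, whose limit theory treats one forest at a time. Its linearization step is theirs, and its variance lower bound follows the nearest-neighbor argument of \citet{lin2006}. \citet{li2020} studies the joint limit of one forest at distinct points, and \citet{ritzwoller2024} construct bands that are simultaneous over points. Here the point and the data are fixed while the representation varies. Theorem~\ref{thm:corr} also covers subsamples proportional to \(n\), where linearization is not available.

Split counts determine the overlap of two leaves in the centered forests of \citet{biau2012} and \citet{klusowski2021}. \citet{mei2026} describe population CART as an allocation of splits over random candidate sets, and \citet{bettinger2026} show that balanced random splitting can produce elongated cells. The leaves compared here come from different representations and are grown from the outcomes. \citet{chetverikov2026} establish a different failure, the inconsistency of deep forests with one covariate.

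The adjustment for search follows the simultaneous-inference approach of \citet{berk2013} and \citet{cck2014}. Its closest precedent is the correction for bandwidth snooping in \citet{armstrong2018}, which also has iterated-logarithm order. In the present problem the subsample size and leaf size never change.

Section~\ref{sec:model} defines the forests. Section~\ref{sec:results} states the results on independence and search, and Section~\ref{sec:band} gives the adjusted intervals. All proofs are in Appendix~\ref{app:proofs}.

\section{Model Setup}\label{sec:model}

The observations \((Y_i,W_i,X_i)_{i=1}^n\) are i.i.d., with covariates \(X_i\in[0,1]^d\) of law \(P_X\) and fixed \(d\ge2\). Treatment is randomized with probability one half, and \(\tau\) is the CATE. For a fixed bounded function \(\mu\), such as the outcome regression, define
\[
\Gamma_i=4(W_i-1/2)\{Y_i-\mu(X_i)\},\qquad \varepsilon_i=\Gamma_i-\tau(X_i).
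\]
Then \(\E(\varepsilon_i\mid X_i)=0\). The proofs use no other feature of the score, so they also cover honest regression forests. Let \(X_0\sim P_X\) be an independent test point.

A \emph{representation} is a vector \(c=(c_1,\ldots,c_d)\) of positive integers. It supplies \(c_j\) copies or strictly monotone transformations of covariate \(j\), for a total of \(M=\sum_jc_j\) columns. Each node draws a candidate count \(Q_M\in\{1,\ldots,M\}\) and samples that many columns without replacement, independently of the data and of other nodes. The \emph{offered set} \(A\subseteq\{1,\ldots,d\}\) consists of the covariates with a sampled column. Its law is denoted by \(\nu_c\).

A tree draws \(s=s_n\) observations without replacement and divides them at random into a splitting sample and an estimation sample. Their sizes are nonrandom and at least a fixed fraction of \(s\). Write \(N(C)\) for the number of splitting observations in a rectangle \(C\). A \emph{splitting rule} chooses at each node a split \(\{x_j\le t\}\) with \(j\in A\), recorded in the original coordinates. The choice may depend on the whole splitting sample, on the offered sets at the node and its ancestors, and on an independent seed. It does not otherwise depend on \(c\).

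Fix \(\beta\in(0,1/2]\) and a constant \(C_0\), and let \(k=k_n\ge1\) be the minimum leaf size. A rule is \emph{\(\beta\)-balanced} if it splits every node with \(N(C)\ge C_0k\) and each child of a split node has at least \(\max\{k,\beta N(C)-1\}\) splitting observations. Two examples are used below.
\begin{itemize}
\item The \emph{CART rule}, with \(\beta<1/2\), maximizes the reduction in the squared error of the scores. It searches over offered covariates and observed thresholds that leave at least \(\max\{k,\beta N(C)\}\) splitting observations in each child. Ties go to the lowest covariate index and then to the lowest threshold. This is the criterion in \citet{niu2026}.
\item The \emph{median rule}, with \(Q_M\equiv1\) and \(\beta=1/2\), splits the offered covariate at its sample median in the node.
\end{itemize}

A tree predicts at \(x\) by averaging the estimation scores in the leaf containing \(x\). If that leaf has none, it uses the nearest ancestor that has some. The prediction is \(\sum_iw_i(x)\Gamma_i\), with nonnegative weights that sum to one. As in \citet{wager2018}, the forest averages over all subsamples and all tree randomization.\footnote{Using \(B\) trees adds an error of variance \(O(1/B)\). For a fixed list of representations, this is negligible when \(B\ge n\).} Write \(\bar w_{i,c}(x)\) for the averaged weights, and decompose the forest as
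\[
\widehat\tau_c(x)=\bar\tau_c(x)+U_c(x),\qquad
\bar\tau_c(x)=\sum_i\bar w_{i,c}(x)\tau(X_i),\qquad
U_c(x)=\sum_i\bar w_{i,c}(x)\varepsilon_i.
\]
The first term is the average CATE among the observations that the forest uses. It equals \(\tau\) when the effect is constant. The second is the \emph{estimation error}, which has mean zero by honesty. Define
\[
\sigma_c^2(x)=\Var U_c(x),\qquad
t_c(x)=\frac{U_c(x)}{\sigma_c(x)},\qquad
\varrho_{c,c'}(x)=\E\{t_c(x)t_{c'}(x)\}.
\]

\begin{assumption}\label{ass:main}
The following conditions hold for a fixed \(\zeta>0\).
\begin{enumerate}
\item[(i)] \textnormal{Distribution.} \(P_X\) has a Lipschitz density bounded away from zero. The score is bounded, and \(\Var(\Gamma_i\mid X_i)\) is bounded away from zero.
\item[(ii)] \textnormal{Trees.} The rule is \(\beta\)-balanced, \(n^\zeta\le s\le n\), and \(k\le(\log n)^{1/\zeta}\).
\item[(iii)] \textnormal{Candidates.} \(\Prb(Q_M=1)>0\) for every \(M\), and \(\E Q_M/M\to0\) as \(M\to\infty\).
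\end{enumerate}
\end{assumption}

Part (ii) permits half-sampling with a fixed leaf size. Part (iii) holds for \(Q_M\equiv1\). It also holds for the \texttt{grf} candidate law, a Poisson count with mean \texttt{mtry} censored to \(\{1,\ldots,M\}\), both when \texttt{mtry} is fixed and under the default \(\min\{\lceil\sqrt M\rceil+20,M\}\).

\section{Independent Errors and Representation Search}\label{sec:results}

Let \(h(u)=-u\log_2u-(1-u)\log_2(1-u)\). For a uniform point in a cell, a split in proportions \(u\) and \(1-u\) lowers the base-two logarithm of one side length by \(h(u)\) on average. Balance confines this amount to \([h(\beta),1]\). For \(v\in\R^d\), put
\[
\Psi_c(v)=\sum_A\nu_c(A)\max_{j\in A}\max\{v_j,h(\beta)v_j\}.
\]
This bounds the rate at which any rule can refine a cell when refinement along covariate \(j\) is given weight \(v_j\). Call \(c\) and \(c'\) \emph{separated} if
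\begin{equation}\label{eq:separated}
\Psi_c(v)<0\quad\text{and}\quad\Psi_{c'}(-v)<0\qquad\text{for some }v\in\R^d.
\end{equation}
The condition involves only the multiplicities, the candidate law, and \(\beta\).

\begin{theorem}[Uncorrelated errors]\label{thm:corr}
Under Assumption~\ref{ass:main}, if \(c\) and \(c'\) are fixed and separated, there is an \(\epsilon>0\) such that
\[
\int|\varrho_{c,c'}(x)|\,dP_X(x)=O(n^{-\epsilon}).
\]
If \(\tau\) is Lipschitz, the same conclusion holds for the correlation of \(\widehat\tau_c(x)\) and \(\widehat\tau_{c'}(x)\).
\end{theorem}

At most points, the variance of the difference between the two errors is therefore asymptotic to the sum of their variances, as it would be with independent samples. Honesty alone does not give this, because the estimation outcomes of one tree help to choose the splits of another. The proof shows that the error of one tree averages out over every rectangle that could be a typical leaf of the other.

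\begin{corollary}[How many copies are needed]\label{cor:copies}
Under Assumption~\ref{ass:main}(iii), the following statements hold.
\begin{enumerate}
\item[(i)] Any \(c\) is separated from the representations obtained by adding sufficiently many copies of one covariate. Hence there is an infinite pairwise separated family.
\item[(ii)] If \(Q_M\equiv1\), then \(c\) and \(c'\) are separated whenever \(h(\beta)^2c_i'/c_j'>c_i/c_j\) for some \(i\ne j\).
\item[(iii)] The representations \((q,1,1,\ldots,1)\) and \((1,q,1,\ldots,1)\) are separated whenever \(\E Q_M/M<h(\beta)/\{1+(d-1)h(\beta)\}\).
\end{enumerate}
\end{corollary}

Since \(h(0.2)^2>1/2\), part (ii) shows that one duplicate of one original covariate suffices when \(\beta\ge0.2\). For the median rule, any two nonproportional representations are separated. Part (iii) concerns the paired representations of \citet{niu2026}. With \(\beta=0.05\) and the \texttt{grf} candidate law, it covers \(q\ge9\) when \(d=2\) and \(\texttt{mtry}=2\). It also covers \(q=400\) when \(d=6\) and \texttt{mtry} takes its default value.

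The next theorem concerns the subsampling rates at which forests are known to be asymptotically normal. Its suprema range over all representations, with no bound on the number of columns.

\begin{theorem}[Independence and the reach of a search]\label{thm:search}
Suppose Assumption~\ref{ass:main} holds and \(s\le n^{1-\zeta}\).
\begin{enumerate}
\item[(i)] If \(c^1,\ldots,c^m\) are fixed and pairwise separated, then
\[
\bigl(t_{c^1}(X_0),\ldots,t_{c^m}(X_0)\bigr)\longrightarrow_d N(0,I_m).
\]
The convergence also holds conditionally on \(X_0\), in probability. The same is true of representations depending on \(n\) for which \(\int|\varrho_{c^a,c^b}|\,dP_X\to0\) whenever \(a\ne b\).
\item[(ii)] We have \(\sup_ct_c(X_0)\to_p\infty\) and \(\inf_ct_c(X_0)\to_p-\infty\). Moreover,
\begin{equation}\label{eq:upper}
\sup_c|t_c(X_0)|\le\{1+o_p(1)\}\sqrt{r\log\log n},
\end{equation}
where \(r=d-1\) if \(Q_M\equiv1\), and \(r=2^d-2\) for a general candidate law.
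\item[(iii)] For the median rule,
\[
\frac{\sup_ct_c(X_0)}{\sqrt{(d-1)\log\log n}}\longrightarrow_p1.
\]
\end{enumerate}
\end{theorem}

The representations used for part (iii) have at most \(\sqrt{\log n}\) columns and offer every covariate with probability at least \(1/(2d)\). The divergence thus occurs even when every covariate has ample split access.

\begin{corollary}[Coverage and sign reversal]\label{cor:coverage}
Suppose Assumption~\ref{ass:main} holds, \(\tau\) is Lipschitz, and \(c^1,\ldots,c^m\) are fixed and pairwise separated. There is a \(b_0<1\) such that, if \(s\asymp n^b\) with \(b_0<b<1\), each interval
\[
\widehat\tau_{c^a}(X_0)\pm z_{1-\alpha/2}\,\sigma_{c^a}(X_0),\qquad a=1,\ldots,m,
\]
covers \(\tau(X_0)\) with probability tending to \(1-\alpha\). All \(m\) intervals cover it with probability tending to \((1-\alpha)^m\). If \(\tau\equiv0\) and \(m\ge2\), then also
\[
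\Prb\{\widehat\tau_{c^1}(X_0)\widehat\tau_{c^2}(X_0)<0\}\longrightarrow\frac12.
\]
\end{corollary}

With fourteen such representations, the limiting chance of at least one false rejection at the 5 percent level exceeds one half.

Condition \eqref{eq:separated} guards against a rule that uses all its freedom to offset the extra columns. CART has a symmetry that limits such offsetting, even though it reuses the splitting outcomes at every level. This yields a one-copy result for every balance parameter and a lower bound of the order in \eqref{eq:upper}.

\begin{theorem}[Sample-grown CART]\label{thm:cart}
Suppose Assumption~\ref{ass:main} holds for the CART rule with any \(\beta\in(0,1/2)\). Let \(d\ge3\), and let \(X_{i2},\ldots,X_{id}\) be independent uniform variables that are independent of \((X_{i1},\Gamma_i)\). Assume \(\inf_M\Prb(Q_M=1)>0\) and \(\sup_M\E Q_M^2<\infty\), as under the \texttt{grf} law with fixed \texttt{mtry}.
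\begin{enumerate}
\item[(i)] Let \(c=(q_n,1,1,\ldots,1)\) and \(c'=(q_n,2,1,\ldots,1)\), where \((\log n)^a\le q_n\le(\log n)^{1-a}\) for some \(a>0\). Then \(\int|\varrho_{c,c'}|\,dP_X\to0\).
\item[(ii)] If \(s\le n^{1-\zeta}\), then
\[
\sup_ct_c(X_0)\ge\{1-o_p(1)\}\sqrt{\tfrac23(d-2)\log\log n}.
\]
\end{enumerate}
\end{theorem}

In part (i), depth times the inclusion probability diverges for every covariate. This is the recovery regime of \citet{niu2026}.

\section{Intervals That Account for the Search}\label{sec:band}

Class sampling \citep{niu2026} removes the search by reducing every representation to \((1,\ldots,1)\). When several representations have been tried, the critical value should reflect that fact.

Let \(\widetilde\tau\) be a pilot estimator with \(\|\widetilde\tau-\tau\|_\infty=O_p(n^{-\zeta})\). It may use the same data. A histogram estimator suffices for Lipschitz \(\tau\) and small \(\zeta\), and \(\widetilde\tau=0\) suffices under the hypothesis of no effect. Fix \(x\), and define
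\[
\widehat\varepsilon_i=\Gamma_i-\widetilde\tau(X_i),\qquad
\widehat\sigma_c^2(x)=\sum_i\bar w_{i,c}(x)^2\widehat\varepsilon_i^{\,2}.
\]
Let \(\mathcal C_n\) be any nonempty, nonrandom set of representations, possibly all of them. For independent standard normal multipliers \(\eta_i\), let \(\widehat q\) be the \(1-\alpha\) quantile, conditional on the data, of
\[
\sup_{c\in\mathcal C_n}\frac{|\sum_i\eta_i\bar w_{i,c}(x)\widehat\varepsilon_i|}{\widehat\sigma_c(x)}.
\]

\begin{proposition}[Simultaneous intervals]\label{prop:band}
Under the conditions of Theorem~\ref{thm:search}, for every \(x\),
\[
\Prb\bigl\{|\widehat\tau_c(x)-\bar\tau_c(x)|\le\widehat q\,\widehat\sigma_c(x)\text{ for all }c\in\mathcal C_n\bigr\}\longrightarrow1-\alpha.
\]
In addition, \(\widehat q=O_p(\sqrt{\log\log n})\) and \(\sup_c|\widehat\sigma_c(x)/\sigma_c(x)-1|=O_p(n^{-\epsilon})\) for some \(\epsilon>0\), uniformly in \(x\).
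\end{proposition}

The representation may therefore be chosen after seeing the results. The last claim also allows estimated standard errors in Theorem~\ref{thm:search}, Corollary~\ref{cor:coverage}, and Theorem~\ref{thm:cart}(ii). The intervals cover the weighted effects \(\bar\tau_c(x)\). They cover \(\tau(x)\) itself when the effect is constant, or for a fixed finite list under the smoothness and rate conditions of Corollary~\ref{cor:coverage}. They cannot do so for all representations in general, since extreme multiplicities omit CATE components.

\section{Conclusion}\label{sec:conclusion}

Consistency under every fixed representation conceals a first-order dependence on the choice among them. A fixed number of redundant columns can replace a forest's estimation error with an independent one. Choosing columns is then a multiple-testing problem, whose critical value grows at most like \(\sqrt{\log\log n}\).

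The results are asymptotic, and the exponent in Theorem~\ref{thm:corr} can be small when few copies are added. Separation is only a sufficient condition. It does not cover one duplicate among a few columns under the default \texttt{mtry}. With half-sampling, the paper proves zero correlation but not independence. The exact constant in the growth of the largest \(t\)-statistic for CART remains open.

\clearpage
\appendix

\section{Proofs}\label{app:proofs}

Write \(P=P_X\), \(H=\log n\), and \(L=\log\log n\), and take \(n\) large. The constants \(K<\infty\) and \(\epsilon>0\) may change from line to line. So may \(\ell\), which stands for a factor of the form \(KH^K\). The \emph{shape} of a rectangle \(C\) is the vector \(\lambda(C)\) whose \(j\)th entry is minus the base-two logarithm of its \(j\)th side length.

Let \(s'\) be the splitting-sample size. Apply Bernstein's inequality to rectangles with corners on a grid of mesh \(1/n\), and approximate other rectangles from inside and outside. This gives an event \(\mathcal E\) of probability at least \(1-1/n\) on which
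\[
|N(C)-s'P(C)|\le K\bigl\{\sqrt{s'P(C)H}+H\bigr\}\qquad\text{for all rectangles }C.
\]
Call \(C\) \emph{large} if \(N(C)\ge N_*=C_0k+H^2\). A \emph{block} is a node that is not large but has a large parent. There are at most \(s\) blocks, and they partition the cube. Let \(B(x)\) be the block containing \(x\). By balance, each path has at least \(K^{-1}\log s\) large nodes and at most \(D=\lceil KH\rceil\) splits.

On \(\mathcal E\), a child's share of the mass of a large node \(C\) differs from its share of the count by \(O(\sqrt{H/N(C)})\). The mass share therefore lies in \([\beta-o(1),1-\beta+o(1)]\). Since the density is bounded above and below, the split raises one entry of \(\lambda\) by an amount in \([1/K,K]\). Every block has mass between \(H^2/(Ks)\) and \(\ell/s\). Hence, on an event \(\mathcal E'\subseteq\mathcal E\) of probability at least \(1-2/n\), every block contains an estimation observation, and
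\begin{equation}\label{eq:local}
w_i(x)>0\quad\Longrightarrow\quad X_i\in B(x).
\end{equation}

The law of the path to a given point is unchanged if all nodes at depth \(t\) share one offered set \(A_t\), with \(A_0,\ldots,A_{D-1}\) i.i.d. from \(\nu_c\). We use this version throughout. More generally, a \emph{schedule} is any law for this sequence, drawn independently of the data. The statements above hold for every schedule.

Let \(C_t\) be the depth-\(t\) node containing \(x\). At a large node, the draw \(A_t=\{j\}\) forces side \(j\) to shrink by a fixed factor. For every \(x\) and every splitting sample in \(\mathcal E\), it follows that
\begin{equation}\label{eq:diameter}
\E(\diam C_t)\le Ke^{-t/K},\qquad t\le K^{-1}\log s.
\end{equation}
Here the constant depends on \(c\) through \(\min_j\nu_c(\{j\})>0\), and it does not depend on \(\zeta\).

For a function \(\kappa\) on the cube, put \(\|\kappa\|^2=\E\{\kappa(X_1)^2\varepsilon_1^2\}\).

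\begin{lemma}[Linear part]\label{lem:linear}
For any schedule and any \(x\), let \(\kappa(y)=s\,\E\{w_1(x)\mid X_1=y\}\), computed for a tree built on observations \(1,\ldots,s\). The forest's estimation error satisfies
\[
U(x)=\frac1n\sum_{i=1}^n\kappa(X_i)\varepsilon_i+R,\qquad \E R^2\le K(s/n)^2,
\]
where \(R\) is orthogonal to every square-integrable function of a single observation. Moreover,
\[
0\le\kappa\le s,\qquad\int\kappa\,dP=1,\qquad s/\ell\le\|\kappa\|^2\le Ks.
\]
In particular \(\Var U(x)\ge s/(n\ell)\). The bounds are uniform in \(x\) and the schedule.
\end{lemma}

\begin{proof}
The error is a U-statistic of order \(s\), whose bounded kernel is \(\sum_iw_i(x)\varepsilon_i\) averaged over tree randomization. The weight \(w_i\) vanishes when \(i\) is a splitting observation and otherwise does not depend on \(\varepsilon_i\). The kernel's conditional mean given observation 1 is thus \(\kappa(X_1)\varepsilon_1/s\). In the Hoeffding decomposition, the order-\(j\) part of the kernel's variance enters \(\Var U\) with factor \(\binom sj/\binom nj\le(s/n)^j\). This proves the expansion.

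For a measurable set \(S\),
\begin{equation}\label{eq:kernel-mass}
\int_S\kappa\,dP=\E\sum_iw_i(x)\one\{X_i\in S\}.
\end{equation}
Thus \(\int\kappa\,dP=1\), and \(\kappa\le s\) gives \(\|\kappa\|^2\le Ks\). For \(n^{-3}\le u\le1\), direct integration gives
\begin{equation}\label{eq:cross}
P\Bigl\{y:\prod_j|y_j-x_j|\le u\Bigr\}\le KuH^{d-1}.
\end{equation}
On \(\mathcal E\), the block \(B(x)\) lies in this set with \(u=\ell/s\). By \eqref{eq:local} and \eqref{eq:kernel-mass}, \(\kappa\) integrates to at least \(1/2\) over a set of mass at most \(\ell/s\). The Cauchy--Schwarz inequality gives the lower bound.
\end{proof}

\begin{lemma}[Different shapes imply small correlation]\label{lem:shape}
Let \(1/n\le\delta\le1\), and let \(\mathcal S,\mathcal S'\subseteq\R^d\) be nonrandom closed sets with \(\|\lambda-\lambda'\|_1\ge2\log_2(1/\delta)\) for all \(\lambda\in\mathcal S\) and \(\lambda'\in\mathcal S'\). Suppose \(\lambda(B(X_0))\) lies in \(\mathcal S\) under \(c\), and in \(\mathcal S'\) under \(c'\), each with probability at least \(1-\delta\). Then
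\[
\int|\varrho_{c,c'}|\,dP\le\ell\delta^{1/4},
\]
where \(\ell\) does not depend on \(c\), \(c'\), or \(\delta\).
\end{lemma}

\begin{proof}
Remove from both sets the shapes whose volume exceeds the block bound \(\ell/s\). The exceptional probabilities remain at most \(2\delta\). If rectangles \(B\) and \(B'\) have shapes \(\lambda\in\mathcal S\) and \(\lambda'\in\mathcal S'\), their intersection has volume at most
\begin{equation}\label{eq:overlap}
2^{-\sum_j\max\{\lambda_j,\lambda_j'\}}
=\sqrt{|B||B'|}\,2^{-\|\lambda-\lambda'\|_1/2}\le\ell\delta/s.
\end{equation}
We bound \(I=\int|\Cov\{U_c(x),U_{c'}(x)\}|\,dP(x)\) in two ways.

\emph{A bound for large subsamples.} Let \(\phi(x)\) be the sign of this covariance, which is nonrandom. Let \(f\) and \(g\) be the estimation errors of two independently randomized trees under \(c\) and \(c'\), fitted to the same data. Then \(I=\E\int\phi fg\,dP\). Obtain \(f^\circ\) by setting \(f\) to zero on blocks with shape outside \(\mathcal S\), and obtain \(g^\circ\) from \(g\) and \(\mathcal S'\) in the same way. Since errors are bounded, this changes the expectation by at most \(K\delta\).

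Condition on all covariates and on the first tree's randomization and splitting scores. These determine whether \(\mathcal E'\) holds for that tree, and we suppose that it does. Let \(C\) be any rectangle contained in a rectangle with shape in \(\mathcal S'\). Then
\[
\int_C\phi f^\circ\,dP=\sum_ia_i\varepsilon_i,\qquad
a_i=\int_C\phi(x)w_i(x)\one\{\lambda(B(x))\in\mathcal S\}\,dP(x).
\]
The sum runs over the first tree's estimation sample, whose errors are conditionally independent, centered, and bounded. We have \(\sum_i|a_i|\le P(C)\le\ell/s\). By \eqref{eq:local}, the integrand of \(a_i\) is supported on the block containing \(X_i\), so \eqref{eq:overlap} gives \(|a_i|\le\ell\delta/s\). Hence \(\sum_ia_i^2\le\ell\delta/s^2\).

Apply Hoeffding's inequality and a union bound to all such \(C\) with corners on a grid of mesh \(n^{-3}\). Any other such \(C\) differs from an inscribed grid rectangle by mass at most \(Kn^{-3}\). With conditional probability at least \(1-1/n\), therefore,
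\[
\Bigl|\int_C\phi f^\circ\,dP\Bigr|\le\ell\sqrt\delta/s\qquad\text{for all such }C.
\]
This uniform bound applies to the second tree's leaves however they depend on the data. The function \(g^\circ\) is bounded and is constant on each of at most \(s\) leaves. Every leaf on which it is nonzero is a rectangle of the stated kind. Summing over leaves gives \(I\le\ell\sqrt\delta\).

\emph{A bound for small subsamples.} Fix \(x\), and let \(\kappa,\kappa'\) be the functions in Lemma~\ref{lem:linear}. That lemma gives
\[
|\Cov\{U_c(x),U_{c'}(x)\}|\le\frac Kn\int\kappa\kappa'\,dP+K\frac{s^2}{n^2}
\le K\frac sn\Bigl\{\int\min\{\kappa,\kappa'\}\,dP+\frac sn\Bigr\}.
\]
Let \(\Omega\) be the set of \(y\) for which some \(\lambda\in\mathcal S\) satisfies \(|y_j-x_j|\le2^{-\lambda_j}\) for all \(j\). Define \(\Omega'\) from \(\mathcal S'\). By \eqref{eq:overlap} and \eqref{eq:cross}, \(P(\Omega\cap\Omega')\le\ell\delta/s\), so this set contributes at most \(\ell\delta\) to the last integral. By \eqref{eq:local} and \eqref{eq:kernel-mass}, the integral of \(\kappa\) outside \(\Omega\) is at most \(\Prb\{\lambda(B(x))\notin\mathcal S\}+2/n\). The same holds for \(\kappa'\). Integrating over \(x\) gives \(I\le(s/n)(\ell\delta+Ks/n)\).

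Use the first bound if \(s/n\ge\delta^{1/4}\) and the second otherwise. In both cases \(I\le\ell\delta^{1/4}s/n\). The variance bound in Lemma~\ref{lem:linear} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:corr}]
Take \(v\) as in \eqref{eq:separated}. Condition on the seed and on a splitting sample in \(\mathcal E\), and reveal the path to \(X_0\) under \(c\) one node at a time. Given the path up to \(C_t\), the point \(X_0\) has law \(P(\cdot\mid C_t)\), and \(A_t\) is an independent draw from \(\nu_c\).

Let \(t_0=\lfloor aH\rfloor\) for a small fixed \(a>0\). By \eqref{eq:diameter}, \(\diam C_{t_0}\le n^{-\epsilon}\) with probability \(1-O(n^{-\epsilon})\). On this event, the density is constant on \(C_{t_0}\) up to a factor \(1+o(1)\). Suppose a later large node is split on \(j\) in length proportions \(u\) and \(1-u\). Then \(u\in[\beta-o(1),1-\beta+o(1)]\), and the expected increase of \(\lambda_j\) is \(h(u)+o(1)\). Whatever the rule chooses, the conditional mean increment of \(v\cdot\lambda(C_t)\) is thus at most \(\Psi_c(v)+o(1)\).

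The increments are bounded, and the depth \(T\) of the block is a stopping time with \(H/K\le T\le D\). Azuma's inequality for the stopped martingale gives, with probability \(1-O(n^{-\epsilon})\),
\[
v\cdot\lambda(B(X_0))\le KaH+(T-t_0)\{\Psi_c(v)+o(1)\}.
\]
For small \(a\), the right side is at most \(-H/K\). The same argument applied to \(-v\) gives \(v\cdot\lambda(B(X_0))\ge H/K\) under \(c'\). Lemma~\ref{lem:shape} applies to these two half-spaces with \(\delta=n^{-\epsilon}\) and \(\epsilon\) small. This proves the first claim.

If \(\tau\) is Lipschitz, \(\bar\tau_c(x)-\tau(x)\) is a U-statistic of order \(s\). On \(\mathcal E'\), a tree's contribution to it is at most \(K\diam B(x)\) in absolute value. By \eqref{eq:diameter} and the Hoeffding decomposition, there is a \(\gamma>0\), not depending on \(\zeta\), such that
\begin{equation}\label{eq:bias}
\E|\bar\tau_c(x)-\tau(x)|\le Ks^{-\gamma},\qquad
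\Var\bar\tau_c(x)\le K(s/n)s^{-\gamma}.
\end{equation}
Hence \(\Var\bar\tau_c(x)/\sigma_c^2(x)=O(n^{-\epsilon})\) uniformly in \(x\), and likewise for \(c'\). The second claim follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:copies}]
Write \(h=h(\beta)\), and let \(e_j\) be the \(j\)th unit vector.

For (i), suppose the copies are of covariate 1, and take \(v=ae_1-e_2\) with \(0<a<h\nu_c(\{2\})\). Then \(\Psi_c(v)\le a-h\nu_c(\{2\})<0\). As copies are added, \(\nu_{c'}(\{1\})\to1\) because \(\E Q_M/M\to0\). Thus \(\Psi_{c'}(-v)\to-ah<0\). Adding enough copies at each stage of an induction gives the infinite family.

For (ii), take \(v=e_i-ae_j\) with \(c_i/(hc_j)<a<hc_i'/c_j'\). Then \(\Psi_c(v)\) is a positive multiple of \(c_i-ahc_j\), and \(\Psi_{c'}(-v)\) is a positive multiple of \(ac_j'-hc_i'\). Both are negative.

For (iii), let \(c\) be the first representation, \(v=e_2-e_1\), and \(p=\E Q_M/M\). Covariate 2 is offered with probability \(p\), and \(\nu_c(\{1\})\ge1-(d-1)p\). Therefore \(\Psi_c(v)\le p-h\{1-(d-1)p\}<0\). The other inequality follows by symmetry.
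\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:search}]
Steps 1 and 3 hold for a fixed \(x\), with bounds uniform in \(x\), so we omit that argument there.

\emph{Step 1. One Gaussian approximation for all representations.} Let \(\mathcal A\) be the collection of singletons if \(Q_M\equiv1\), and the collection of all nonempty subsets of \(\{1,\ldots,d\}\) otherwise. It has \(r+1\) members. The \emph{type} \(\theta=(\theta_A)_{A\in\mathcal A}\) of a sequence of \(D\) offered sets records how often each set occurs. There are \(J\le(D+1)^r\le\ell\) types. Let \(U_\theta\) and \(\kappa_\theta\) belong to the schedule that is uniform over sequences of type \(\theta\). For i.i.d. draws from any law \(\nu\) on \(\mathcal A\), conditioning on the type gives
\begin{equation}\label{eq:mixture}
U_\nu=\sum_\theta b_\theta(\nu)U_\theta,\qquad
\kappa_\nu=\sum_\theta b_\theta(\nu)\kappa_\theta,
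\end{equation}
where \(b_\theta(\nu)\) are the multinomial probabilities. Every representation thus gives a convex combination of the same \(J\) forests.

Put \(\xi_{i,\theta}=\kappa_\theta(X_i)\varepsilon_i/\sqrt{ns}\). Lemma~\ref{lem:linear} gives
\[
|\xi_{i,\theta}|\le K\sqrt{s/n},\qquad
\sum_i\E\xi_{i,\theta}^2\le K,\qquad
\E\Bigl(\sqrt{n/s}\,U_\theta-\sum_i\xi_{i,\theta}\Bigr)^2\le Ks/n.
\]
We use Yurinskii's coupling \citep[Chapter 10]{pollard2002}. For independent centered vectors \(\xi_i\in\R^J\) and \(u>0\), it provides a centered Gaussian vector \(Z\) with the covariance of \(\sum_i\xi_i\) such that
\[
\Prb\Bigl(\Bigl|\sum_i\xi_i-Z\Bigr|>3u\Bigr)\le K\Delta\Bigl(1+\frac{|\log\Delta|}J\Bigr),\qquad
\Delta=\frac J{u^3}\sum_i\E|\xi_i|^3,
\]
with \(K\) universal. Here \(\sum_i\E|\xi_i|^3\le\ell n^{-\zeta/2}\). Taking \(u=n^{-\zeta/12}\) yields \(\max_\theta|\sqrt{n/s}\,U_\theta-Z_\theta|=O_p(n^{-\epsilon})\).

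Define the unit-variance Gaussian process
\[
G_\nu=\frac{\sqrt s}{\|\kappa_\nu\|}\sum_\theta b_\theta(\nu)Z_\theta.
\]
The standard deviation of \(G_\nu-G_{\nu'}\) is the distance between \(\kappa_\nu/\|\kappa_\nu\|\) and \(\kappa_{\nu'}/\|\kappa_{\nu'}\|\). By Lemma~\ref{lem:linear}, \(\|\kappa_\nu\|^2/s\ge1/\ell\) and \((n/s)\Var U_\nu=\|\kappa_\nu\|^2/s+O(s/n)\), with the analogous expansion for covariances. Consequently
\begin{equation}\label{eq:gaussian}
\sup_c|t_c-G_{\nu_c}|=O_p(n^{-\epsilon}),\qquad
\sup_{c,c'}|\varrho_{c,c'}-\E G_{\nu_c}G_{\nu_{c'}}|=O(n^{-\epsilon}).
\end{equation}

\emph{Step 2. Independence and divergence.} Under either hypothesis of (i), the correlations \(\varrho_{c^a,c^b}(X_0)\) tend to zero in probability for \(a\ne b\). For separated representations this is Theorem~\ref{thm:corr}. Part (i) then follows from \eqref{eq:gaussian}. By Corollary~\ref{cor:copies}(i), it applies with arbitrarily large \(m\), which proves the two divergence claims in (ii).

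\emph{Step 3. The upper bound.} For two laws \(\nu,\nu'\), the bounds on \(\|\kappa_\theta\|\) and \(\|\kappa_\nu\|\) give
\[
|G_\nu-G_{\nu'}|\le\ell\max_\theta|Z_\theta|\sum_\theta|b_\theta(\nu)-b_\theta(\nu')|
\le\ell D\|\nu-\nu'\|_1\max_\theta|Z_\theta|.
\]
Also \(\max_\theta|Z_\theta|=O_p(\ell)\). For a sufficiently large fixed \(K_1\), the supremum of \(|G_\nu|\) therefore changes by \(o_p(1)\) if we keep only laws whose entries are positive multiples of \(1/\lceil H^{K_1}\rceil\). This grid has at most \(e^{KL}\) points.

Group the grid points by the position of their first largest entry and, for each of the other \(r\) entries, by the two integers
\[
\lfloor L^4\log\nu(A)\rfloor,\qquad\lfloor L^4\sqrt{D\nu(A)}\rfloor.
\]
There are at most \(K(L^9\sqrt D)^r=H^{r/2+o(1)}\) groups. For \(\nu,\nu'\) in one group, the ratios \(u_A=\nu'(A)/\nu(A)-1\) satisfy
\begin{equation}\label{eq:ratio}
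|u_A|\le KL^{-4}\min\bigl\{1,(D\nu(A))^{-1/2}\bigr\}.
\end{equation}
This includes the largest entry, which is at least \(1/(r+1)\) and changes by at most \(KL^{-4}D^{-1/2}\).

Consider the types with \(|\theta_A-D\nu(A)|\le L^2\{1+\sqrt{D\nu(A)}\}\) for all \(A\). By Bernstein's inequality, the remaining types have probability at most \(Ke^{-L^2/K}\) under both laws. For the types considered, \eqref{eq:ratio} and \(\sum_A\nu(A)u_A=0\) give
\[
\log\frac{b_\theta(\nu')}{b_\theta(\nu)}
=\sum_A\{\theta_A-D\nu(A)\}\log(1+u_A)+D\sum_A\nu(A)\{\log(1+u_A)-u_A\}
=O(L^{-2}).
\]
The functions \(\kappa_\theta\) are nonnegative, so \eqref{eq:mixture} implies
\[
\|\kappa_{\nu'}-\kappa_\nu\|\le KL^{-2}\|\kappa_\nu\|+K\sqrt s\,e^{-L^2/K}\le KL^{-2}\|\kappa_\nu\|.
\]
Thus \(G_\nu-G_{\nu'}\) has standard deviation at most \(KL^{-2}\). Choose one member of each group. A Gaussian union bound over the grid shows that all differences from the chosen members are \(O_p(L^{-3/2})\). A second union bound shows that the largest \(|G_\nu|\) among the chosen members is at most \(\{1+o_p(1)\}\sqrt{rL}\). With \eqref{eq:gaussian}, this proves \eqref{eq:upper}.

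\emph{Step 4. A criterion for lower bounds.} Suppose a family contains \(H^{\chi+o(1)}\) representations, with \(\chi>0\), and every pair satisfies Lemma~\ref{lem:shape} with \(\delta=Ke^{-L^2/K}\). This \(\delta\) is smaller than every negative power of \(H\). By Markov's inequality, a union bound, and \eqref{eq:gaussian}, all correlations among the corresponding \(G_{\nu_c}\) are at most \(1/H\), except for \(x\) in a set of vanishing mass. Slepian's inequality compares their maximum with that of standard normal variables having common correlation \(1/H\). It gives
\begin{equation}\label{eq:lower}
\sup_ct_c(X_0)\ge\{1-o_p(1)\}\sqrt{2\chi L}.
\end{equation}

\emph{Step 5. The median rule.} Let \(M=\lfloor\sqrt H/L^2\rfloor\), and take all representations with \(M\) columns and \(c_j\ge M/(2d)\) for every \(j\). There are \(H^{(d-1)/2+o(1)}\) of them. Every block has depth \(T_0+O(1)\), where \(T_0=\lfloor\log_2(s'/N_*)\rfloor\asymp H\). On \(\mathcal E\), splitting a large node \(C_t\) raises the offered entry of \(\lambda\) by
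\[
1+O\bigl(\sqrt{H/N(C_t)}+\diam C_t\bigr).
\]
The first error has a bounded sum because counts fall geometrically. By \eqref{eq:diameter} at depth \(\lceil\sqrt H\rceil\), the second has sum \(O(\sqrt H)\) except with probability \(Ke^{-\sqrt H/K}\). Hoeffding's inequality for the numbers of offers now gives
\[
\|\lambda(B(X_0))-T_0c/M\|_1\le KL\sqrt H
\]
with probability at least \(1-Ke^{-L^2/K}\). The centers \(T_0c/M\) of distinct representations are at least \(T_0/M\ge L^2\sqrt H/K\) apart. Step 4 applies with \(\chi=(d-1)/2\). Together with \eqref{eq:upper}, it proves (iii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:coverage}]
Take a \(\gamma\) for which \eqref{eq:bias} holds for all \(m\) representations, and put \(b_0=1/(1+2\gamma)\). For \(b>b_0\), Lemma~\ref{lem:linear} gives
\[
\frac{\E|\bar\tau_c(x)-\tau(x)|}{\sigma_c(x)}\le\ell s^{-\gamma}\sqrt{n/s}=O(n^{-\epsilon})
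\]
uniformly in \(x\). Hence \(\tau(X_0)\) may replace \(\bar\tau_c(X_0)\) in Theorem~\ref{thm:search}(i), which gives all three claims.
\end{proof}

Theorem~\ref{thm:cart} rests on the following description of CART cells when covariate 1 holds most of the columns.

\begin{lemma}[Rarely offered covariates]\label{lem:rare}
Assume the conditions of Theorem~\ref{thm:cart} and fix \(a>0\). Suppose \(\omega=1-c_1/M\) lies in \([H^{-1+a},H^{-a}]\), and put \(\pi_j=c_j/(M-c_1)\) for \(j\ge2\). With probability at least \(1-Ke^{-L^2/K}\), there is a number \(\Lambda\ge H\omega/K\) such that
\[
\max_{j\ge2}|\lambda_j(B(X_0))-\pi_j\Lambda|\le KL^4\bigl(\sqrt{H\omega}+H\omega^2\bigr).
\]
The constants are uniform over these representations.
\end{lemma}

\begin{proof}
\emph{Step 1. A symmetry that holds on all rectangles.} Put \(g=\lceil L^2\rceil\) and \(N_0=(2/\beta)^gN_*\). Let \(C\) be a rectangle with \(N(C)\ge N_0\) whose faces lie at \(0\), at \(1\), or at coordinates of splitting observations. Run CART on \(C\) for \(g\) levels with only covariate 1 offered. This produces \(2^g\) slabs, all of them large.

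For a slab \(S\) and \(j\ge2\), consider the CART split of \(S\) when the offered set is \(\{j\}\) (case \(b=0\)) or \(\{1,j\}\) (case \(b=1\)). Put \(\phi_j^b(S)=h(u)\) if this split divides side \(j\) in proportions \(u\) and \(1-u\). Put \(\phi_j^b(S)=0\) if it uses covariate 1. Define
\[
\Phi_j^b(C)=\sum_SP(S\mid C)\,\phi_j^b(S).
\]

Fix the indices of the at most \(2d\) observations that define \(C\). Condition on those observations, on which other observations lie in \(C\), and on all pairs \((X_{i1},\Gamma_i)\). This determines the slabs. Coordinates \(2,\ldots,d\) of the other observations in \(C\) remain independent and uniform on the sides of \(C\). In a slab with no defining observation, exchanging the rescaled coordinates \(j\) and \(2\) preserves this law and exchanges \(\phi_j^b(S)\) with \(\phi_2^b(S)\). Across such slabs, the differences \(\phi_j^b(S)-\phi_2^b(S)\) are therefore independent, centered, and bounded by one. There are at most \(2d\) other slabs.

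Apply Hoeffding's inequality and take a union bound over the at most \((n+2)^{2d}\) choices of faces. With probability at least \(1-1/n\),
\[
|\Phi_j^b(C)-\Phi_2^b(C)|\le K\sqrt{H\max_SP(S\mid C)}\qquad\text{for all }C,j,b.
\]
On \(\mathcal E\), the maximum is at most \((1-\beta/2)^g\). Thus
\begin{equation}\label{eq:symmetry}
|\Phi_j^b(C)-\Phi_2^b(C)|\le1/H\qquad\text{for all }C,j,b
\end{equation}
with probability at least \(1-2/n\). In particular, this covers every node with at least \(N_0\) splitting observations, however it was selected.

\emph{Step 2. The candidate draws.} Call a draw \emph{plain}, \emph{single}, or \emph{multiple} according as it contains zero, one, or more columns of covariates \(2,\ldots,d\). The conditions on \(Q_M\) imply that a draw is nonplain with probability at most \(K\omega\) and multiple with probability at most \(K\omega^2\). It is single with covariate 1 absent with probability at least \(\omega/K\). Call a single draw \emph{isolated} if it immediately follows \(g\) plain draws.

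At depths \(t\ge g\), a draw is neither plain nor isolated with probability at most \(Kg\omega^2\). These events are independent within each residue class of \(t\) modulo \(g+1\). Chernoff bounds show that the following three statements hold with probability at least \(1-Ke^{-L^2/K}\).
\begin{enumerate}
\item[(a)] At most \(KL^2(H\omega^2+L^2)\) of the \(D\) draws are neither plain nor isolated.
\item[(b)] At most \(KH\omega\) draws are nonplain.
\item[(c)] At least \(H\omega/K\) isolated draws with covariate 1 absent occur within the first \(H/K\) levels, where all nodes have at least \(N_0\) splitting observations.
\end{enumerate}
For (c), count all single draws with covariate 1 absent and subtract the bound in (a), which is \(o(H\omega)\).

\emph{Step 3. The path to \(X_0\).} Condition on a splitting sample in \(\mathcal E\) that satisfies \eqref{eq:symmetry}. Condition also on which draws are plain, single, or multiple, and on the indicators \(b_t\) that covariate 1 is present, assuming (a)--(c). The other covariates offered by the single draws remain i.i.d. with law \(\pi\).

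Retain an isolated draw at depth \(t\) if the path reaches depth \(t-g\) and \(N(C_{t-g})\ge N_0\). Whether it is retained is known at depth \(t-g\). Given the path to that depth, \(X_0\) falls in slab \(S\) with probability \(P(S\mid C_{t-g})\), and its \(j\)th coordinate is uniform there. The increase of \(\lambda_j\) at a retained draw thus has conditional mean \(\pi_j\Phi_j^{b_t}(C_{t-g})\).

The depth intervals \([t-g,t]\) of isolated draws are disjoint, so the centered increases are bounded martingale differences. Let \(\Lambda\) be the sum of \(\Phi_2^{b_t}(C_{t-g})\) over retained draws. By (b), \eqref{eq:symmetry}, and Azuma's inequality, retained draws contribute \(\pi_j\Lambda+O(L\sqrt{H\omega})\) to \(\lambda_j(B(X_0))\), except with probability \(Ke^{-L^2/K}\).

Plain draws contribute nothing. Draws that are neither plain nor isolated contribute at most a constant times the bound in (a). A path reaches its block within \(Kg\) levels after its count falls below \(N_0\), so isolated draws that are not retained contribute \(O(g)\). Finally, \(\Phi_2^0\ge h(\beta/2)\), and (c) gives \(\Lambda\ge H\omega/K\).
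\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cart}]
The shapes allowed by Lemma~\ref{lem:rare} form a nonrandom closed set \(\mathcal S_c\). For probability vectors \(\pi,\pi'\) and positive \(\Lambda,\Lambda'\), summing entries gives \(|\Lambda-\Lambda'|\le\|\Lambda\pi-\Lambda'\pi'\|_1\). The triangle inequality then gives
\begin{equation}\label{eq:rays}
\|\Lambda\pi-\Lambda'\pi'\|_1\ge\tfrac12\Lambda\|\pi-\pi'\|_1.
\end{equation}

In (i), both representations have \(\omega\asymp1/q_n\), so Lemma~\ref{lem:rare} applies with \(a/2\) in place of \(a\). Its error bound is \(o(H\omega)\). Since \(d\ge3\), the extra copy changes \(\pi\) by a fixed nonzero amount. By \eqref{eq:rays}, \(\mathcal S_c\) and \(\mathcal S_{c'}\) are at least \(H\omega/K\) apart, which is of larger order than \(L^2\). Lemma~\ref{lem:shape} with \(\delta=Ke^{-L^2/K}\) proves the claim.

For (ii), put \(q=\lfloor H^{1/3}/L^5\rfloor\). Take all representations with \(c_2+\cdots+c_d=q\) and \(c_1=\lceil H^{1/3}\rceil q\). There are \(H^{(d-2)/3+o(1)}\) of them, and each has \(\omega\asymp H^{-1/3}\). The error in Lemma~\ref{lem:rare} is at most \(KL^4H^{1/3}\). Distinct members have \(\|\pi-\pi'\|_1\ge1/q\), so the right side of \eqref{eq:rays} is at least \(L^5H^{1/3}/K\). The sets \(\mathcal S_c\) therefore meet the criterion for \eqref{eq:lower} with \(\chi=(d-2)/3\).
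\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:band}]
Use the notation from Step 1 of the proof of Theorem~\ref{thm:search}. The forest weights satisfy the mixture identity \eqref{eq:mixture}, with components \(\bar w_{i,\theta}\). Given observation \(i\), the variable \((n/s)\bar w_{i,\theta}\) is a U-statistic of order \(s-1\) in the other \(n-1\) observations. Its kernel lies in \([0,1]\) and has mean \(\kappa_\theta(X_i)/s\). Its conditional variance is therefore at most \((s/n)\kappa_\theta(X_i)/s\), and
\[
\E\sum_i\{\bar w_{i,\theta}-\kappa_\theta(X_i)/n\}^2\le(s/n)^2.
\]
Combine this with the pilot rate, the bound \(\E\kappa_\theta(X_1)^2\le s\), and \(J\le\ell\). This gives
\[
\max_\theta\sum_i\bigl(\sqrt{n/s}\,\bar w_{i,\theta}\widehat\varepsilon_i-\xi_{i,\theta}\bigr)^2=O_p(n^{-\epsilon}).
\]
Each sum \(\sum_i\xi_{i,\theta}\xi_{i,\theta'}\) has mean \(\Sigma_{\theta\theta'}=\Cov(Z_\theta,Z_{\theta'})\) and variance at most \(Ks/n\). Hence the matrix
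\[
\widehat\Sigma_{\theta\theta'}=\frac ns\sum_i\bar w_{i,\theta}\bar w_{i,\theta'}\widehat\varepsilon_i^{\,2}
\]
is within \(O_p(n^{-\epsilon})\) of \(\Sigma\) in operator norm. Its quadratic form at the vector \((b_\theta(\nu_c))_\theta\) is \((n/s)\widehat\sigma_c^2\). The same form for \(\Sigma\) is at least \(1/\ell\) and equals \((n/s)\sigma_c^2+O(s/n)\). This proves the claim about standard errors.

Conditional on the data, the multiplier process is obtained from \(G\) by replacing \(\Sigma\) with \(\widehat\Sigma\). Generate both from one independent standard normal vector. The inequality \(\|\widehat\Sigma^{1/2}-\Sigma^{1/2}\|\le\|\widehat\Sigma-\Sigma\|^{1/2}\) for operator norms shows that they differ by \(O_p(n^{-\epsilon})\), uniformly in \(c\).

Let \(V=\sup_{c\in\mathcal C_n}|G_{\nu_c}|\). For the absolute supremum of a centered, separable, unit-variance Gaussian process, \citet[Corollary 2.1]{cck2014} prove that
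\[
\sup_z\Prb(|V-z|\le u)\le4u(\E V+1).
\]
Here \(\E V\le\ell\). By this bound and \eqref{eq:gaussian}, the distribution function of \(\sup_{c\in\mathcal C_n}|U_c|/\widehat\sigma_c\) is uniformly within \(o(1)\) of the continuous distribution function of \(V\). The conditional distribution function of the multiplier supremum is uniformly within \(o_p(1)\) of it. The coverage statement follows. Step 3 of the proof of Theorem~\ref{thm:search} gives \(V=O_p(\sqrt L)\), and hence \(\widehat q=O_p(\sqrt L)\).
\end{proof}

\end{document}
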